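# Ask Again or Search Everywhere! The Stochastic Order Oracle When the Noise Is Symmetric at the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Order Oracle of Lobanov, Gasnikov and Krasnov draws a random individual and reports which of two points has the smaller loss for that individual. We ask how many such comparisons are needed to minimize the average loss on $\mathbb R^d$. We assume that the losses are smooth and strongly convex, that the gradient noise at the minimizer is bounded and symmetric, and that the minimizer wins every pairwise vote with a margin. The comparisons then determine the minimizer. When the problem parameters and the inverse accuracy are polynomial in $d$, two function *values* per individual solve the problem with polynomially many calls.

We prove that the worst-case number of *comparisons* is $\exp(\tilde\Theta(\sqrt d))$ if an individual may be questioned repeatedly, and $\exp(\tilde\Theta(d))$ if each individual answers once or polynomially many times. The lower bounds hold for all randomized algorithms and use parameters, including the condition number, as large as a fixed power of $d$. The upper bounds count oracle calls only. They also find the Condorcet winner, under the same margin condition, when the noise is not symmetric.

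## 1 Introduction

Lobanov, Gasnikov and Krasnov [1] study the problem

$$\min_{x\in\mathbb R^d}\ \{F(x):=\mathbb E_{\xi\sim\mathcal D}\,f_\xi(x)\}\tag{1}$$

when function values can only be compared. For a deterministic smooth convex objective this restriction costs little: comparisons match function values up to logarithmic factors [2].

The same paper introduces the *stochastic Order Oracle*

$$\phi(x,y,\xi)=\operatorname{sign}\,[f_\xi(x)-f_\xi(y)].\tag{2}$$

Its motivating task is to find the recipe that is best on average for a group, whose members $\xi$ can only say which of two samples they prefer. The analysis in [1] is asymptotic and uses additive gradient noise, so all members have the same curvature. We ask what (2) costs when the members have different convex losses.

Some assumption is needed. Multiplying each $f_\xi$ by its own positive constant can move the minimizer of $F$ without changing any answer (compare [3, Proposition 2.4]). We assume that the gradient noise is symmetric *at the minimizer*, as in well-specified least squares with symmetric errors. Together with a non-degeneracy condition, this makes the minimizer the *Condorcet winner*: a majority prefers it to every other point. The remaining question is how many comparisons it takes to find it. Table 1 gives the answer.

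**Table 1.** Number of oracle calls under Assumptions 1.1–1.3, with $\Lambda=d^C$ for a sufficiently large constant $C$.

| Information from one individual | Lower bound | Upper bound |
|---|---|---|
| Two function values | – | $d^{O(1)}$ [4] |
| One comparison, or $d^{O(1)}$ comparisons | $e^{\Omega(d/\ln d)}$ (Theorem 4.1) | $e^{O(d\ln d)}$ (Proposition 3.3) |
| Any number of comparisons | $e^{\Omega(\sqrt d)}$ (Corollary 4.2) | $e^{O(\sqrt d\ln d)}$ (Theorem 3.2) |

### 1.1 Our contributions

All statements refer to the class of Section 1.2, where $\Lambda$ bounds the problem parameters.

- We give a method that finds the minimizer with $\Lambda^{O(\sqrt d)}$ comparisons, asked of $\Lambda^{O(1)}$ individuals. Exhaustive search uses $\Lambda^{O(d)}$ comparisons.
- For $\Lambda$ a fixed power of $d$, we prove a trade-off. A method that makes $N$ comparisons, at most $s\le e^{\sqrt d}$ of them per individual, must have $\ln N\cdot\ln(sd)=\Omega(d)$.
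- Consequently our method is optimal up to a logarithmic factor in the exponent. With a fresh individual for every comparison, as in [1], exhaustive search is optimal in the same sense. So comparisons are exponentially weaker than values, even on convex problems whose solution they determine.

### 1.2 Main assumptions and notations

**Notation.** The norm is Euclidean and $\mathbb B$ is the closed unit ball. We assume that $f_\xi(x)$ is measurable and integrable in $\xi$. We rescale so that the strong convexity constant and the radius of the search region equal $1$. One number $\Lambda\ge\max\{16,d\}$ bounds all remaining parameters.

**Assumption 1.1 (Smoothness and strong convexity).** Every $f_\xi$ is $1$-strongly convex and has a $\Lambda$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 1.2 (Majority margin).** There is $x^*\in\mathbb B$ such that $a_\xi:=\nabla f_\xi(x^*)$ satisfies $\|a_\xi\|\le\Lambda$ for all $\xi$, and

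$$\mathbb P\,[f_\xi(x^*)<f_\xi(x)]\ \ge\ \frac12+\frac{\min\{1,\|x-x^*\|\}}{\Lambda}\qquad\text{for all }x\ne x^*.\tag{3}$$

**Assumption 1.3 (Symmetric noise at the optimum).** The vectors $a_\xi$ and $-a_\xi$ have the same law.

By (3), the point $x^*$ is determined by the law of the oracle's answers. Assumption 1.3 gives $\nabla F(x^*)=0$, so $x^*$ solves (1). Under Assumptions 1.1 and 1.3, inequality (3) holds whenever each one-dimensional projection of $a_\xi$ has enough mass near zero (Lemma A.2).

**Algorithms.** An algorithm knows $d$ and $\Lambda$. It calls (2) on independent samples $\xi_1,\xi_2,\ldots$, which it observes only through the answers. It may be randomized and adaptive, may query any points of $\mathbb R^d$, and may return to earlier samples. It is *$s$-limited* if it makes at most $s$ comparisons on each sample. Its goal is a point within $1/\Lambda$ of $x^*$.

### 1.3 Paper organization

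Section 2 reviews related work. Section 3 presents the method and Section 4 the lower bound. Sections 5 and 6 discuss the results and conclude. The proofs are in Appendices A–C.

## 2 Related Works

**Algorithms with Order Oracle.** For deterministic convex objectives, acceleration with comparisons is studied in [1, 2]. Gradient directions can be estimated with $\tilde O(d)$ comparisons [5, 2, 6], and we use this as a subroutine. In the noisy models of [7, 8], each answer is biased toward the truth about one fixed objective, so repetition helps on every pair of points. In our setting the majority need only be right on pairs that contain $x^*$, and it may cycle elsewhere. The closest works on the oracle (2) are [1, Section 5] and [3]. We are not aware of an earlier subexponential upper bound or superpolynomial lower bound for the class above.

**Voting.** The link between majority equilibrium and symmetry of the voters' gradients goes back to Plott [9]. Our outer loop is Nanson's rule [10], which repeatedly removes candidates with low Borda scores. We apply it to surrogate rankings. Few comparisons per voter are studied for linear preferences in [11].

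**Techniques.** Our covering lemma uses the union bound of Occam's razor [12]. A similar exponent $\sqrt d$ appears in learning convex sets under the Gaussian measure [13], whereas our measure is arbitrary. The lower bound draws on three known ideas:

- hiding a spike on a convex body, as in lower bounds for volume computation [14];
- the product distribution for set disjointness [15];
- moment-matched distributions derived from the approximate degree of OR [16, 17].

## 3 A Subexponential Method

Suppose that every individual could rank all points of a fine net. The Condorcet winner would have a Borda score above the average, so the candidates with low scores could be discarded. But a full ranking takes exponentially many comparisons. It also cannot be predicted from a few of them, because a convex loss may be unexpectedly small at a single candidate.

We therefore rank the candidates by a *lower model* of the loss. The model may be far below the loss at almost every candidate. What matters is that, on each convex set, it is rarely much below the *minimum* of the loss over that set.

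Put $k=\lceil\sqrt d\rceil$ and

$$\delta=\Lambda^{-11},\quad \rho=\frac{\delta^2}{8\Lambda},\quad \beta=\frac{\rho}{5\Lambda^2},\quad \alpha=\frac{\beta}{4\Lambda},\quad \chi=\frac{\rho}{18\Lambda},\quad \eta=\frac{\rho\chi}{40\Lambda}.$$

Fix an $\eta$-net $X\subset\mathbb B$ of $\mathbb B$ with $|X|\le(3/\eta)^d$. For each $k$-tuple $T$ of points of $X$, fix $X_T\subset X$ such that $|X_T|\le(3/\eta)^k$ and every point of $\operatorname{conv}T$ is within $2\eta$ of $X_T$. Such a set exists because $\operatorname{conv}T$ lies in a unit ball of dimension at most $k$.

For a loss $f$ and a point $x\in X$, let $n(x)$ be the estimate of the gradient direction from Lemma A.1, with accuracy $\chi/4$. Define

$$H(x)=\{z:\langle n(x),z-x\rangle\ge-\chi\}.$$

The vector $n(x)$ is a function of $O(d\ln\Lambda)$ answers. Hence all possible halfspaces $H(x)$ belong to a fixed family $\mathcal H$ of size $M=\Lambda^{O(d)}$. Put $J=\lceil2\alpha^{-k-2}(2M)^{1/k}\rceil$.

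> **Algorithm 1: LowerRank$(f,W)$**, for one individual and a nonempty set $W\subset X$
>
> 1. Draw $J$ tuples $T_1,\dots,T_J$, each of $k$ independent uniform points of $W$. Let $S=\bigcup_jX_{T_j}$.
> 2. Compute $H(x)$ for all $x\in S$, and sort $S$ by $f$.
> 3. Return the ranking of $W$, with ties, given by
> $$\underline f(z)=\max\{f(x):x\in S,\ z\in H(x)\},\qquad \max\emptyset=-\infty .$$

The values of $\underline f$ are unknown, but step 2 determines their order. Let $w$ denote the uniform measure on $W$.

**Lemma 3.1.** *Let $f$ be convex with $\Lambda$-Lipschitz gradient, and let $\|\nabla f\|\le3\Lambda$ on $\mathbb B$. Algorithm 1 uses $\Lambda^{O(\sqrt d)}$ comparisons, and:*

1. *$\underline f\le f+\rho/4$ on $\mathbb B$;*
2. *for every fixed nonempty closed convex $C\subset\mathbb B$ with $\min_Cf\ge\min_{\mathbb B}f+2\rho$,*
$$\mathbb E\;w\{z\in C:\ \underline f(z)<\textstyle\min_Cf-\rho/4\}\le2\alpha .$$

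The exponent comes from balancing two costs. A random $k$-tuple falls into the uncovered part of $C$ with probability at least $\Lambda^{-O(k)}$. The halfspace at the minimizer over its convex hull then contains all $k$ points, so it typically covers mass at least $\Lambda^{-O(d/k)}$.

> **Algorithm 2: OrderNanson**, with failure probability $p$
>
> Set $W=X$, $Z=\emptyset$, $Q=\lceil\beta^{-1}\ln|X|\rceil+1$ and $n_0=\lceil\beta^{-2}\ln(2Q/p)\rceil$. While $W\neq\emptyset$, do one of the following.
>
> 1. If some $c\in W$ has at least $\beta|W|$ points of $W$ within distance $2\delta$, add $c$ to $Z$ and delete those points from $W$.
> 2. Otherwise run Algorithm 1 independently for $n_0$ fresh individuals. Delete every $y\in W$ whose average score $w\{z:\underline f_\xi(z)>\underline f_\xi(y)\}$ is below $\frac12+4\beta$.
>
> Return the winner of the tournament of Lemma A.3 on $Z$, run with failure probability $p/2$. If $Z$ is empty, return $0$.

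**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold, and let $p\in(0,1/2)$. With probability at least $1-p$, Algorithm 2 returns a point within $1/\Lambda$ of $x^*$. It uses $\Lambda^{O(1)}\ln(1/p)$ individuals and $\Lambda^{O(\sqrt d)}\ln(1/p)$ comparisons.*

Under Assumption 1.3, the point $x^*$ is the minimizer of (1). The proofs of Lemma 3.1 and Theorem 3.2 are in Appendix B.

The tournament alone, run on all of $X$, gives the exhaustive-search bound.

**Proposition 3.3.** *Under Assumptions 1.1 and 1.2, a $1$-limited algorithm achieves the same accuracy and success probability with $\Lambda^{O(d)}\ln(1/p)$ comparisons.*

## 4 Lower Bounds

**Theorem 4.1.** *There are absolute constants $c_0,C_0,d_0>0$ with the following property. Let $d\ge d_0$, $\Lambda\ge d^{C_0}$ and $1\le s\le e^{\sqrt d}$. Suppose that an $s$-limited randomized algorithm makes at most $N$ comparisons. Suppose also that it returns a point within $1/2$ of $x^*$ with probability at least $1/2$ on every problem satisfying Assumptions 1.1–1.3. Then*

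$$\ln N\ \ge\ \frac{c_0\,d}{\ln(sd)} .$$

An algorithm with $N\le e^{\sqrt d}$ is $\lfloor e^{\sqrt d}\rfloor$-limited. Combining Theorem 4.1 with Section 3 therefore gives the bounds of Table 1.

**Corollary 4.2.** *Fix $C\ge C_0$ and let $\Lambda=d^C$. Let $N_s$ be the least worst-case number of comparisons with which an $s$-limited algorithm finds a point within $1/\Lambda$ of $x^*$, with probability at least $2/3$, under Assumptions 1.1–1.3. As $d\to\infty$,*

$$\Omega(\sqrt d)\le\ln N_\infty\le O(\sqrt d\ln d),\qquad \Omega\Big(\frac d{\ln d}\Big)\le\ln N_s\le O(d\ln d)\quad\text{for }1\le s\le d^C.$$

The same problems are easy with two function values per individual. The losses are $O(\Lambda)$-Lipschitz on $2\mathbb B$, so the two-point method of [4] has expected error $O(\Lambda\sqrt{d/N})$ in $F$. By strong convexity, $N=O(d\Lambda^6)$ calls suffice.

In the hard population, the optimum is a sparse $0$–$1$ vector $y$. Each individual dislikes a few random coordinates, and most individuals dislike none of those used by $y$. A common convex penalty hides $y$ from the queries.

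The main difficulty is to make the gradients at $y$ exactly symmetric. For this we give some individuals additional affine pieces that are rarely visible. Which individuals have them depends on $y$. Moment matching ensures that no short interview detects this dependence. The proof is in Appendix C.

## 5 Discussion

**What values provide.** Symmetry in the hard population is obtained by multiplying each loss by a weight $\lambda$ that depends on the solution. Comparisons cannot see these weights. If all weights are set to $1$, Assumptions 1.1 and 1.2 still hold, and the proof applies unchanged to oracles that return values and gradients. Thus the Condorcet winner is hard to find even with full local information, unless the individuals' scales are calibrated against each other.

**Limits of the results.**

- The upper bounds concern oracle calls. The arithmetic cost of Algorithm 2 is still exponential in $d$.
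- The hard population has a condition number polynomial in $d$. Its noise at the optimum is centrally symmetric but not spherical. We make no claim of hardness for bounded condition numbers or for the additive noise used in [1].
- Between $s=d^{O(1)}$ and $s=e^{\tilde\Theta(\sqrt d)}$, we do not know whether the trade-off of Theorem 4.1 is tight.

## 6 Conclusion

We considered smooth strongly convex losses with symmetric noise at the optimum, a majority margin, and polynomially bounded parameters. For this class we determined the complexity of the stochastic Order Oracle up to logarithmic factors in the exponent. It is $\exp(\tilde\Theta(d))$ when each individual answers once, and $\exp(\tilde\Theta(\sqrt d))$ when individuals can be asked again. The near-equivalence of comparisons and values for one convex objective therefore does not extend to an average of convex objectives.

---

# APPENDIX

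## A Auxiliary Results

Assumptions 1.1 and 1.2 imply $\|\nabla f_\xi\|\le3\Lambda$ on $\mathbb B$. We use this throughout Appendices A and B.

**Lemma A.1** ([5]; in this form [2, Lemma 3.2]). *Let $f$ have an $L$-Lipschitz gradient, and let $\varepsilon\in(0,1]$. Given $x$, $L$ and $\varepsilon$, a deterministic routine uses $O(d\ln(2d/\varepsilon))$ comparisons and returns a unit vector $n$. If $\|\nabla f(x)\|\ge\varepsilon$, then $\big\|n-\nabla f(x)/\|\nabla f(x)\|\big\|\le\varepsilon$.*

**Lemma A.2.** *Let Assumption 1.1 hold.*

1. *Under Assumption 1.2, for every unit vector $u$ and every $r\in(0,1]$,*
$$\mathbb P[\langle a_\xi,u\rangle>-r]\ge\tfrac12+2r/\Lambda^2 .$$
2. *Suppose that $a_\xi=\nabla f_\xi(x^*)$ is symmetric, and that $\mathbb P[|\langle a_\xi,u\rangle|<r]\ge4r/\Lambda$ for all unit $u$ and all $r\in(0,1/2]$. Then (3) holds.*

*Proof.* For part 1, take $x=x^*+(2r/\Lambda)u$. Smoothness gives $f_\xi(x)-f_\xi(x^*)\le(2r/\Lambda)(\langle a_\xi,u\rangle+r)$. Now apply (3).

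For part 2, write $x=x^*+\ell u$ with $\ell>0$, and put $r=\min\{1,\ell\}/2$. By strong convexity, $f_\xi(x)>f_\xi(x^*)$ whenever $\langle a_\xi,u\rangle>-r$. By symmetry, this event has probability $\frac12+\frac12\mathbb P[|\langle a_\xi,u\rangle|<r]$. ∎

**Lemma A.3 (Tournament).** *Let Assumptions 1.1 and 1.2 hold, and let $Z\subset\mathbb B$ be a finite set containing a point within $\Lambda^{-10}$ of $x^*$. Decide each pair in $Z$ by a majority of $O(\Lambda^{12}\ln(2|Z|/p))$ fresh individuals, breaking ties arbitrarily. With probability at least $1-p$, any point with the most wins is within $1/\Lambda$ of $x^*$.*

*Proof.* Let $r\in\{\Lambda^{-1},\Lambda^{-4}\}$, and let $c,z\in Z$ satisfy $\|c-x^*\|\le r^2/\Lambda^2$ and $\|z-x^*\|>r$. By Lemma A.2(1) and strong convexity, with probability at least $\frac12+r/(2\Lambda^2)$,

$$f_\xi(z)-f_\xi(x^*)\ge\|z-x^*\|\Big(\frac{\|z-x^*\|}2-\frac r4\Big)>\frac{r^2}4>\frac{3r^2}\Lambda\ge f_\xi(c)-f_\xi(x^*).$$

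By Hoeffding's inequality, with probability at least $1-p$ the point $c$ wins in all such pairs.

Let $c_1\in Z$ be within $\Lambda^{-10}$ of $x^*$. Any point that beats $c_1$ is then within $\Lambda^{-4}$ of $x^*$. Any point that beats such a point is within $\Lambda^{-1}$ of $x^*$. A point with the most wins equals $c_1$, or beats $c_1$, or beats a point that beats $c_1$. Otherwise $c_1$ would have more wins. ∎

Proposition 3.3 is the case $Z=X$.

**Lemma A.4 (Moment matching).** *Let $\tau_0=1/(10d^2)$. There are probability measures $\nu_\pi$, $\pi\in[0,4/5]$, on $\{0\}\cup[\tau_0,1]$ such that $\nu_\pi(\{0\})=\pi$ and the first $d$ moments of $\nu_\pi$ do not depend on $\pi$.*

*Proof.* Let $u$ be a polynomial of degree at most $d$. The Markov brothers' inequality states that $\max_{[0,1]}|u'|\le2d^2\max_{[0,1]}|u|$. Hence

$$\max_{[0,1]}|u|\le\max_{[\tau_0,1]}|u|+\tfrac15\max_{[0,1]}|u|,$$

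and so $|u(0)|\le\frac54\max_{[\tau_0,1]}|u|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega=\omega^+-\omega^-$ on $[\tau_0,1]$, of total variation at most $5/4$, with $\int u\,d\omega=u(0)$ for all such $u$. Let $z\in[1,5/4]$ be the mass of $\omega^+$. Then $\omega^+/z$ and $(\delta_0+\omega^-)/z$ are probability measures with the same first $d$ moments. Their atoms at zero are $0$ and $1/z\ge4/5$. Take mixtures of the two. ∎

## B Proof of Convergence for Algorithm 2

### B.1 Proof of Lemma 3.1

We have $|S|\le J(3/\eta)^k=\Lambda^{O(k+d/k)}$. This gives the bound on the number of comparisons.

**Part 1.** Let $x\in S$ and $z\in H(x)\cap\mathbb B$, so that $\|z-x\|\le2$. If $\|\nabla f(x)\|\ge\chi/4$, then Lemma A.1 gives

$$\langle\nabla f(x),z-x\rangle\ge-3\Lambda(\chi+\chi/2)=-\rho/4 .$$

Otherwise the inner product is at least $-\chi/2\ge-\rho/4$. In both cases convexity gives $f(x)\le f(z)+\rho/4$.

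**Part 2.** Call $x\in X$ *high* if $f(x)\ge\min_Cf-\rho/4$.

*Claim.* If a tuple $T$ lies in $C$, then $T\subset H(x)$ for some high $x\in X_T$.

Let $\bar x$ minimize $f$ over $\operatorname{conv}T\subset C$, and choose $x\in X_T$ with $\|x-\bar x\|\le2\eta$. Then $f(x)\ge f(\bar x)-6\Lambda\eta$, so $x$ is high. By convexity,

$$2\rho\le f(\bar x)-\min_{\mathbb B}f\le2\|\nabla f(\bar x)\| .$$

Hence $\|\nabla f(x)\|\ge\rho-2\Lambda\eta\ge\rho/2$, and Lemma A.1 applies at $x$.

For $z\in T$, optimality of $\bar x$ gives $\langle\nabla f(\bar x),z-\bar x\rangle\ge0$. Therefore $\langle\nabla f(x),z-x\rangle\ge-4\Lambda\eta-6\Lambda\eta$, and

$$\langle n(x),z-x\rangle\ge-\frac{20\Lambda\eta}{\rho}-\frac\chi2=-\chi .$$

This proves the claim.

Let $U_j$ be the set of points of $W\cap C$ that lie in no $H(x)$ with $x$ high and $x\in X_{T_1}\cup\dots\cup X_{T_j}$. It suffices to show $\mathbb E\,w(U_J)\le2\alpha$.

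Condition on the first $j$ tuples, and suppose that $w(U_j)\ge\alpha$. Call $H\in\mathcal H$ *light* if $w(H\cap U_j)<\alpha(2M)^{-1/k}$. The tuple $T_{j+1}$ lies in $U_j$ with probability at least $\alpha^k$. It lies in $H\cap U_j$ for some light $H$ with probability at most $M\cdot\alpha^k/(2M)=\alpha^k/2$.

So, with probability at least $\alpha^k/2$, the claim supplies a halfspace that is not light. This shows that

$$\mathbb E\,[w(U_j)-w(U_{j+1})]\ \ge\ \tfrac12\alpha^{k+1}(2M)^{-1/k}\ \mathbb P[w(U_j)\ge\alpha].$$

The sets $U_j$ decrease, and the left-hand sides sum to at most $1$. By the choice of $J$, we get $\mathbb P[w(U_J)\ge\alpha]\le\alpha$. Hence $\mathbb E\,w(U_J)\le2\alpha$. ∎

### B.2 Proof of Theorem 3.2

**Number of rounds.** Step 1 deletes at least a fraction $\beta$ of $W$. In step 2, each individual's scores have mean at most $1/2$ over $y\in W$. So the surviving fraction is at most $1/(1+8\beta)\le1-\beta$. There are therefore at most $Q=\Lambda^{O(1)}$ rounds, and $|Z|\le Q$. The bounds on individuals and comparisons follow from Lemmas 3.1 and A.3.

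**The best candidate survives step 2.** Fix $x^\circ\in X$ with $\|x^\circ-x^*\|\le\eta$. Consider a round in which step 2 is executed and $x^\circ\in W$. Since step 1 did not apply,

$$w\{z:\|z-x^*\|\le\delta\}<\beta.\tag{4}$$

For an individual $\xi$, define $2d$ closed convex sets

$$C_{i,\pm}=\Big\{z\in\mathbb B:\ \langle a_\xi,z-x^*\rangle\ge-2\rho,\ \ \pm(z_i-x_i^*)\ge\delta/\sqrt d\Big\},\qquad i=1,\dots,d .$$

On each of them, strong convexity gives

$$f_\xi(z)\ge f_\xi(x^*)-2\rho+\frac{\delta^2}{2d}\ge f_\xi(x^*)+2\rho.\tag{5}$$

Fix $z\in W$ with $\|z-x^*\|>\delta$. Apply Lemma A.2(1) with $r=\rho$ and the unit vector in the direction of $z-x^*$. It shows that $z\in\bigcup C_{i,\pm}$ with probability at least $\frac12+10\beta$. Together with (4), this gives

$$\mathbb E\,w\Big(\bigcup C_{i,\pm}\Big)\ge(1-\beta)\Big(\frac12+10\beta\Big)\ge\frac12+9\beta .$$

Condition on $\xi$ and apply Lemma 3.1(2) to each nonempty $C_{i,\pm}$, using (5). Outside a set of expected mass at most $4d\alpha\le\beta$, every $z\in W$ in their union has

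$$\underline f_\xi(z)\ge f_\xi(x^*)+7\rho/4 .$$

On the other hand, Lemma 3.1(1) gives

$$\underline f_\xi(x^\circ)\le f_\xi(x^*)+3\Lambda\eta+\rho/4<f_\xi(x^*)+\rho .$$

Thus the expected score of $x^\circ$ is at least $\frac12+8\beta$. By Hoeffding's inequality, $x^\circ$ is deleted in this round with probability at most $e^{-32n_0\beta^2}\le p/(2Q)$.

**Conclusion.** The set $W$ eventually becomes empty. So, with probability at least $1-p/2$, the point $x^\circ$ is deleted in step 1. Then $Z$ contains a point within $2\delta+\eta\le\Lambda^{-10}$ of $x^*$, and Lemma A.3 completes the proof. ∎

## C Proof of Theorem 4.1

The notation of this appendix is independent of Section 3. We construct a population with optimum of norm $R$ and rescale it in Section C.3.

### C.1 Parameters and the hidden point

Set

$$c=\frac1{2560},\quad n=20d^3,\quad t=\Big\lceil\frac{\ln(8sn)}c\Big\rceil,\quad q=10t,\quad m=\Big\lfloor\frac dq\Big\rfloor,\quad D=mq,\quad R=\sqrt m,$$

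$$K=\frac{4d}c,\quad \Gamma=(2K+3)(t+1),\quad \sigma=\frac c{8n\Gamma},\quad \eta=\frac c{8nd},\quad \theta=\frac\eta{100d}.$$

Since $s\le e^{\sqrt d}$, for large $d$ we have $m=\Omega(d/\ln(sd))$, and in particular $m=\Omega(\sqrt d)$. All the parameters lie between $d^{-O(1)}$ and $d^{O(1)}$.

Split the first $D$ coordinates into $m$ blocks of size $q$. The hidden point $y\in\{0,1\}^d$ has a single $1$ in each block, at independent uniform positions, and zeros elsewhere. Thus $\|y\|=R$.

A *probe* is a vector $b=e_{i_1}+\dots+e_{i_t}$ with independent uniform indices in $\{1,\dots,D\}$. It *misses* $y$ if $\langle b,y\rangle=0$. This has probability $(1-1/q)^t\ge0.9$.

For a probability vector $p$ on $\{1,\dots,D\}$, let $\mathrm{KL}(p)=\sum_ip_i\ln(Dp_i)$. Define

$$h(x)=\ln\Big(\frac1D\sum_{i\le D}e^{-tx_i}\Big)=\max_p\{-t\langle p,x\rangle-\mathrm{KL}(p)\}.$$

The maximum is attained at $p_i(x)\propto e^{-tx_i}$. Call $p$ *admissible* if $t\langle p,y\rangle+\mathrm{KL}(p)\ge8c$. The uniform vector is admissible. Let $h_y$ be the same maximum taken over admissible $p$ only.

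Both $h$ and $h_y$ are convex and $t$-Lipschitz, and $h_y(y)\le-8c$. Define the penalties

$$P(x)=\max\{0,\ h(x)+6c,\ \|x\|-2R\},\qquad P_y(x)=\max\{0,\ h_y(x)+6c,\ \|x\|-2R\}.$$

A probe $b$ is *visible* at $x$ if $-\langle b,x\rangle>h(x)+c$.

**Lemma C.1.** *Fix $x\in\mathbb R^d$.*

1. *A random probe is visible at $x$ with probability at most $1/(8sn)$.*
2. *With probability at least $1-e^{-m/8}$ over $y$, we have $P_y=P$ on the ball of radius $\sigma$ around $x$.*

*Proof.* We have $\mathbb E\,e^{-t\langle b,x\rangle}=e^{th(x)}$. Markov's inequality bounds the probability in part 1 by $e^{-ct}\le1/(8sn)$.

For part 2, it suffices to show that $p(x')$ is admissible whenever $\|x'-x\|\le\sigma$. Since $e^{2t\sigma}\le2$, every ratio $p_i(x')/p_i(x)$ lies in $[1/2,2]$. Let $I=\{i\le D:p_i(x)\ge1/(4D)\}$.

Suppose first that $|I|<D/2$. Then more than $D/2$ indices have $p_i(x')<1/(2D)$. So $p(x')$ is at total variation distance at least $1/4$ from the uniform vector. Pinsker's inequality gives $\mathrm{KL}(p(x'))\ge1/8\ge8c$.

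Suppose now that $|I|\ge D/2$. The number of ones of $y$ in $I$ is a sum of $m$ independent indicators with total mean $|I|/q\ge m/2$. It is at least $m/4$, except with probability $e^{-m/8}$. In that case, for all $x'$ in the ball,

$$t\langle p(x'),y\rangle\ge t\cdot\frac m4\cdot\frac1{8D}=\frac1{320}=8c .\qquad∎$$

### C.2 The population

For $j=0,1,2$, let $Q_j=[-\eta-j\theta,\ \eta+j\theta]^d$. Then $\operatorname{vol}Q_0\ge0.98\operatorname{vol}Q_2$. Every $g\in Q_2$ satisfies $\|g\|R\le c/(4n)$, and therefore

$$|\langle g,x\rangle|\le\|g\|\,(2R+P(x))\le c+P(x).\tag{6}$$

Given $y$, an individual is generated in four steps.

**Step 1: the base vector.** Draw a probe $b$ and an independent uniform $g\in Q_2$. Put $v=b+g$.

**Step 2: the slots.** The individual has two *banks*, called *gentle* and *steep*, with $n$ slots each. Slot $i$ of each bank holds an independent probe $b'$ and an independent uniform $g'\in Q_0$. It defines the affine function

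$$\ell(x)=c\,(2-i/n)-\langle b'+g',x\rangle .$$

A slot misses $y$, or is visible at $x$, if its probe does.

**Step 3: the switches.** Consider the events

$$E_A=\{b\text{ misses }y,\ \ g+\theta y\in Q_0-\theta y/K\},\qquad E_B=\{b\text{ misses }y,\ \ g+\theta y\in Q_1\}.$$

We have $Q_0-\theta y/K\subset Q_1$ and $Q_1-\theta y\subset Q_2$. Hence $E_A\subset E_B$ and $\mathbb P(E_A)\ge0.9\cdot0.98\ge0.88$. Put

$$\pi_A=\frac{\mathbf 1_{E_A}}{3\,\mathbb P(E_A)},\qquad \pi_B=\frac{\mathbf 1_{E_B}}{3\,\mathbb P(E_B)}.$$

Using Lemma A.4, draw an *intensity* for each bank, independently given $(b,g)$:

- for the steep bank, from $\nu_{\pi_A+\pi_B}$;
- for the gentle bank, from $\nu_{\pi_A/(\pi_A+\pi_B)}$, where $0/0=0$.

Both indices are at most $4/5$. In a bank of intensity $\tau$, switch each slot on independently with probability $\tau$.

The individual has *type A* if both intensities are zero. It has *type B* if only the steep intensity is zero, and *type C* otherwise. Given $(b,g)$, types A and B have probabilities $\pi_A$ and $\pi_B$. So each of the three types has probability $1/3$.

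**Step 4: repair.** Suppose that a bank has positive intensity but none of its switched-on slots misses $y$. Then switch on its first slot and redraw that slot, conditioned on missing $y$. For each bank, a repair has probability at most $(1-0.9\tau_0)^n\le e^{-d}$.

**The loss.** Taking maxima over switched-on slots only, define

$$\psi(x)=\max\Big\{\langle v,x\rangle+(2K+2)P_y(x),\ \ \max_{\text{gentle}}\big(\langle v,x\rangle+\ell(x)\big),\ \ \max_{\text{steep}}K\ell(x)\Big\}.\tag{7}$$

Every piece is convex and $\Gamma$-Lipschitz. Let $\bar\psi(x)$ be the average of $\psi$ over the ball of radius $\sigma$ around $x$. It is convex. Its gradient is $(d/\sigma)\,\mathbb E[\psi(x+\sigma u)u]$, with $u$ uniform on the unit sphere, and is therefore $(d\Gamma/\sigma)$-Lipschitz. Finally, put

$$f_\xi(x)=\lambda\Big(\bar\psi(x)+\frac\theta2\|x\|^2\Big),\qquad \lambda=\begin{cases}1&\text{for types A and B},\\ 1/K&\text{for type C}.\end{cases}$$

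### C.3 The assumptions hold

Each loss is $\mu$-strongly convex with $\mu=\theta/K$, and has a $d^{O(1)}$-Lipschitz gradient. We now compute $a=\nabla f_\xi(y)$.

**The active piece at $y$.** The two nonconstant pieces of $P_y$ are at most $-2c$ at $y$. A slot that does not miss $y$ has $\ell(y)\le-1/2$. If slot $i$ misses $y$, then $\ell(y)$ is within $c/(4n)$ of $c(2-i/n)$. These values are at least $c/2$, and they decrease by at least $c/(2n)$ from one such slot to the next.

Call the first switched-on slot that misses $y$ the *leader* of its bank. The largest piece of (7) at $y$ is:

- $\langle v,x\rangle$, for type A;
- the piece of the gentle leader, for type B;
- the piece of the steep leader, for type C.

In the last case, the value of that piece is at least $Kc/2=2d$, while all pieces outside the steep bank are at most $t+1\le d$.

In each case the gap to every other piece is at least $c/(2n)=4\Gamma\sigma$. So $\psi$ is affine within distance $2\sigma$ of $y$, and $\nabla\bar\psi(y)$ is the slope of the largest piece.

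**The law of the gradient.** Let $b_1,b_2$ be probes conditioned to miss $y$. Let $u_0$ and $u_1$ be uniform on $Q_0$ and $Q_1$. Take all four independent.

The content of a leader has the law of $(b_2,u_0)$, independently of $(b,g)$ and of the type. Given type A, the pair $(b,\,g+\theta y)$ has the law of $(b_1,\,u_0-\theta y/K)$. Given type B, it has the law of $(b_1,u_1)$. Hence $a$ has the following conditional laws:

$$\text{A: }\ b_1+u_0-\frac{\theta y}K,\qquad\quad\text{B: }\ (b_1+u_1)-(b_2+u_0),\qquad\quad\text{C: }\ -\Big(b_2+u_0-\frac{\theta y}K\Big).$$

Law B is symmetric. Laws A and C are reflections of each other and have equal weight. So $a$ is symmetric. Also $\|a\|\le2t+3$.

**Mass near zero.** Fix a unit vector $u$ and $r\in(0,1]$. With probability at least $0.98/3$, the type is B and $u_1\in Q_0$. Conditionally on this, $\langle a,u\rangle$ is the difference of two independent identically distributed variables with values in $[-t-1,t+1]$.

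Cover this interval by at most $5t/r$ disjoint half-open intervals of length $r$. By the Cauchy–Schwarz inequality, the two variables fall into the same one with probability at least $r/(5t)$. Thus

$$\mathbb P[|\langle a,u\rangle|<r]\ge\frac r{16t}.\tag{8}$$

**Rescaling.** Replace $f_\xi(x)$ by $f_\xi(Rx)/(\mu R^2)$, and put $x^*=y/R$. The new losses are $1$-strongly convex, and their gradients at $x^*$ are $a/(\mu R)$. By (8) and Lemma A.2(2), inequality (3) holds once $\Lambda\ge64t/(\mu R)$. So Assumptions 1.1–1.3 hold for all $\Lambda\ge d^{C_0}$, with an absolute constant $C_0$. In the original scale, the algorithm must return a point within $R/2$ of $y$.

### C.4 The algorithm cannot locate the hidden point

**Lemma C.2.** *Replace $P_y$ by $P$ in (7). The resulting value $\bar\psi(x)$ is determined by $v$ and by the positions, contents and switches of the slots visible at $x$.*

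*Proof.* Let $\psi_0=\langle v,\cdot\rangle+(2K+2)P$. If a slot is not visible at $x$, then (6) and $h\le P-6c$ give

$$\ell(x)\le2c+(h(x)+c)+(c+P(x))\le2P(x)-2c .$$

So a gentle piece from such a slot is at most $\psi_0(x)-2c$ at $x$.

Next, $\langle b,x\rangle\ge t\min_{i\le D}x_i\ge-h(x)-\ln d\ge-P(x)-\ln d$. With (6), this gives

$$\psi_0(x)\ge2KP(x)-\ln d-c .$$

A steep piece from an invisible slot satisfies $K\ell(x)\le2KP(x)-8d$. So it too is at most $\psi_0(x)-2c$.

Since $2\Gamma\sigma\le2c$, these pieces stay below $\psi_0$ on the whole ball of radius $\sigma$ around $x$. They do not affect $\bar\psi(x)$. ∎

Consider an $s$-limited algorithm with $N\le e^{m/16}$ comparisons. We may assume that it uses only the first $N$ individuals. The weight $\lambda$ affects no answer. With $y$ random, we compare three experiments.

- **Experiment 1** uses the population constructed above.
- **Experiment 2** uses the same random choices, but omits all repairs and uses $P$ in place of $P_y$.
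- **Experiment 3** is like Experiment 2, except that every intensity is drawn from $\nu_0$.

In Experiments 2 and 3, we halt the run before answering a query if more than $d$ slots of that individual have been visible at its query points so far, including the current ones.

**Experiments 2 and 3 have the same law.** Condition on $y$, on the algorithm's random seed, on all pairs $(b,g)$, and on all slot contents. By Lemma C.2, the run is then a decision tree over the switches. Because of the halting rule, it reads at most $d$ switches from each bank.

The banks are conditionally independent. For any $j\le d$ switches of one bank, a given pattern with $i$ ones has probability $\mathbb E[\tau^i(1-\tau)^{j-i}]$. By Lemma A.4, this is the same in both experiments. So each leaf has the same probability in both, and $y$ and the run have the same joint law.

**Bad events in Experiment 3.** In this experiment the run is independent of $y$. We bound three events.

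1. *The run is halted.* Fix one individual, and condition on all randomness except the contents of its slots. At each of its at most $2s$ query points, reveal the slots that become visible for the first time.

   By Lemma C.2, the unrevealed slots remain independent, each conditioned on being invisible at the earlier points. By Lemma C.1(1), each becomes visible at the next point with conditional probability at most
   $$\frac{1/(8sn)}{1-2s/(8sn)}\le\frac1{4sn}.$$
   The total number $V$ of revealed slots therefore satisfies $\mathbb E\,2^V\le(1+1/(4sn))^{2n\cdot2s}\le e$. So the run is halted with probability at most $Ne\,2^{-d}$.

2. *$P_y\ne P$ somewhere within distance $\sigma$ of a query point.* By Lemma C.1(2), this has probability at most $2Ne^{-m/8}$.

3. *The output is within $R/2$ of $y$.* Two possible values of $y$ within $R/2$ of the same point agree in at least $m/2$ blocks. So this event has probability at most $2^mq^{-m/2}\le2^{-m}$.

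Each of these events depends only on $y$ and the run. The same bounds therefore hold in Experiment 2.

**Conclusion.** Suppose that none of the three events occurs in Experiment 2, and that none of the first $N$ individuals needs a repair. By induction over the queries, Experiments 1 and 2 then give identical answers, and the algorithm fails in Experiment 1. Its success probability is therefore at most

$$N\big(e\,2^{-d}+2e^{-m/8}+2e^{-d}\big)+2^{-m}.$$

For $N\le e^{m/16}$ and $d\ge d_0$, this is less than $1/2$. Hence the success probability is less than $1/2$ for some fixed $y$, whose population satisfies Assumptions 1.1–1.3.

An algorithm as in Theorem 4.1 must therefore have $\ln N>m/16=\Omega(d/\ln(sd))$. ∎
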